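# Perfect Regulation of a Class of Nonminimum-Phase MIMO Invertible Nonlinear Systems with Output-Dependent Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks whether unstable zeros limit the regulation performance of multi-input multi-output invertible nonlinear systems with bounded output-dependent multipliers. The internal dynamics is linear and hyperbolic, the linearization is stabilizable, the model and state are known, and control effort is free. We show that the infimal output energy equals the energy needed to stabilize an explicit quotient of the unstable zero dynamics. This requires a sign condition, which is automatic if no integrator chain has length two or no unstable zero is real. For constant multipliers the quotient is the whole unstable part, as in the linear theory. For output-dependent multipliers it can be trivial, so that a square nonminimum-phase system can be driven to the origin with arbitrarily small output energy. For two outputs, this property is characterized without the sign condition.

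## I. Introduction

A basic question in control design is how small the output energy of a stabilized system can be made when the input is not penalized. If the infimum is zero from every initial state, the system is said to admit *perfect regulation*. A stabilizable, square and invertible linear system has this property exactly when it has no zeros in the open right half-plane [1], [2]. Otherwise the infimum is determined by those zeros and their directions [3].

For nonlinear systems having a relative degree, with zero dynamics driven by the output, Seron et al. [4] identified the infimum with the least energy needed to stabilize the zero dynamics. Aguiar et al. [5] extended this limitation to tracking, and showed that it disappears if the task is relaxed to path following.

Invertible multi-input multi-output (MIMO) systems need not have a vector relative degree. Their normal form contains "multipliers", through which the inputs of short integrator chains enter longer ones [6]. Stabilizers are available for constant multipliers [7] and, with trivial zero dynamics, for certain state-dependent ones [8], [9]. Wang and Kellett [10] treated bounded output-dependent multipliers with nontrivial zero dynamics. All these works assume a minimum-phase property. The recent exact tracking design [11] also uses a condition of this type to keep the state bounded.

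This note asks what unstable zeros cost in the class of [10]. We take the internal dynamics to be linear and hyperbolic, and the linearization to be stabilizable. It turns out that output-dependent multipliers can remove the limitation, with no extra input and no change of task.

- Under a sign condition, the infimal output energy is the stabilization energy of a reduced system (Theorem 1). The condition is automatic if no chain has length two or no unstable zero is real.
- If all chains have length at least three, perfect regulation is possible exactly when the output vector of every unstable zero varies with the output value at which the multipliers are frozen (Corollary 1).
- If one chain has length two and the others are longer, the only further obstruction is a monotone dependence on the output of that chain (Theorem 2). Together with Theorem 1, this decides perfect regulation for two outputs.
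- Under a controllability condition on the first derivatives of the multipliers, the output can also be kept uniformly small when the chains start at rest (Corollary 2).

Several of the tools are classical. Steering by fast oscillations goes back to [12], the use of dilations with a topological argument follows [13], and the eigenvector argument for cones follows [14]. One-sided quadratic drifts are studied in [15], [16], and minimizing sequences for singular costs of control-affine systems in [17]. To our knowledge, the infimum has not been determined for the present class. The main new step is Lemma 3: with bounded multipliers, a chain of length at least three cannot produce a one-sided drift.

**Notations:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the $L^2$ norm, and $\nabla$ the Jacobian. Smooth means $C^\infty$, and $C_c^\infty$ adds compact support. The pair $(A_r,B_r)$ describes a chain of $r$ integrators. The smallest $F$-invariant subspace containing a set $Y$ is written $\langle F\mid Y\rangle$. It is spanned by the sets $e^{-Ft}Y$, $t>0$. A left eigenvector of $F$ is a complex $w\ne0$ with $w^*F=\lambda w^*$.

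## II. Preliminaries

We study the system
$$
\begin{aligned}
\dot x_0&=F_0x_0+G_0\xi,\\
\dot\xi_k&=A_{r_k}\xi_k+B_{r_k}v_k+\sum_{i<k}M_k^i(y)v_i,\qquad y_k=\xi_{k,1},\quad 1\le k\le m,\\
v&=a(x)+b(x)u,
\end{aligned}\tag{1}
$$
where $x=\mathrm{col}(x_0,\xi)$, $\xi=\mathrm{col}(\xi_1,\dots,\xi_m)$, $\xi_k\in\mathbb R^{r_k}$, $u\in\mathbb R^m$ and $1\le r_1\le\dots\le r_m$. All maps are smooth, $a(0)=0$, and $b(x)$ is everywhere invertible. As in [10], the entries of the multiplier vectors satisfy
$$M_{k,j}^i\equiv0\quad\text{unless}\quad r_i\le j<r_k.\tag{2}$$
We abbreviate the chain equations as $\dot\xi=\mathbf A\xi+\mathbf B(y)v$, $y=\mathbf C\xi$.

**Assumption 1.** The matrix $F_0$ has no eigenvalue on the imaginary axis, and the linearization of (1) at the origin is stabilizable.

**Assumption 2.** The multipliers are bounded on $\mathbb R^m$.

Both assumptions are in force throughout. An input is *admissible* for an initial state $x$ if it is piecewise continuous and square integrable, and the solution exists on $[0,\infty)$ and tends to zero. Define
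$$J(x)=\inf\Big\{\int_0^\infty|y|^2dt:\ u\text{ admissible}\Big\},$$
with $\inf\emptyset=\infty$. This is the limit, as $\varepsilon\to0$, of the optimal cheap control cost $\|y\|^2+\varepsilon^2\|u\|^2$. Perfect regulation means $J\equiv0$.

Every smooth function $y(\cdot)$ is the output of exactly one trajectory $(\xi,v)$ of the chains, obtained for $k=1,\dots,m$ from
$$\xi_{k,1}=y_k,\qquad \xi_{k,j+1}=\dot\xi_{k,j}-\sum_{i<k}M_{k,j}^i(y)v_i,\qquad v_k=\dot\xi_{k,r_k}.\tag{3}$$
It is realized by $u=b(x)^{-1}(v-a(x))$, so we may design $y$ directly.

After a linear change of coordinates, $x_0=\mathrm{col}(x_-,x_+)$, where $x_-$ obeys a stable linear equation driven by $\xi$, and
$$\dot x_+=Fx_++G\xi,\qquad x_+\in\mathbb R^d,\qquad -F\text{ Hurwitz}.$$

*Remark 1.* By (3), $y\equiv0$ forces $\xi\equiv0$. The zero dynamics is therefore $\dot x_0=F_0x_0$, whatever the multipliers are. The internal dynamics in [10] may be nonlinear. Taking it linear leaves the multipliers as the only nonlinearity between $v$ and $x$, so any departure from the linear theory is due to them. □

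## III. Reduced System and Loop Design

### A. Change of Coordinates

**Lemma 1.** There are unique matrices $P,E$ such that
$$G+P\mathbf A-FP=E\mathbf C,\qquad P\mathbf B(0)=0.\tag{4}$$
Let $z=x_++P\xi$ and $\Gamma(y)=P\mathbf B(y)$, with columns $\Gamma_k$. Then
$$\dot z=Fz+Ey+\Gamma(y)v.\tag{5}$$
The map $\Gamma$ is bounded, $\Gamma(0)=0$, and $\Gamma_k\equiv0$ if $r_k=r_m$. The pair $(F,E)$ is controllable.

*Proof.* Index the columns of $P$ and $G$ like the entries of $\xi$. Then (4) reads
$$P_{k,r_k}=-\sum_{l>k}\sum_jP_{l,j}M_{l,j}^k(0),\qquad P_{k,j-1}=FP_{k,j}-G_{k,j}\ \ (j\ge2),\qquad E_k=G_{k,1}-FP_{k,1}.$$
These equations determine the columns successively for $k=m,\dots,1$. Differentiating $z$ gives (5), and the properties of $\Gamma$ follow from (2), (4) and Assumption 2. If a left eigenvector $w$ of $F$ satisfied $w^*E=0$, then $w^*z$ would be an uncontrollable unstable mode of the linearization. □

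Chains of length one and two need separate treatment. For $r_k\ge2$ and $\sigma\in\mathbb R^m$, put
$$\omega_k(y)\sigma=\sigma_k-\sum_{r_i=1}M_{k,1}^i(y)\sigma_i,$$
so that $\xi_{k,2}=\omega_k(y)\dot y$. The variable $\zeta=z-\sum_{r_k=2}\Gamma_k(y)\xi_{k,2}$ satisfies
$$\dot\zeta=F\zeta+Ey+L(y)\dot y+Q(y,\dot y)+\sum_{r_k\ge3}\Gamma_k(y)v_k,\tag{6}$$
where
$$
\begin{aligned}
L(y)\sigma&=\sum_{r_k=1}\Gamma_k(y)\sigma_k+F\sum_{r_k=2}\Gamma_k(y)\,\omega_k(y)\sigma,\\
Q(y,\sigma)&=-\sum_{r_k=2}\big(\nabla\Gamma_k(y)\sigma\big)\,\omega_k(y)\sigma .
\end{aligned}
$$
Let $L_j$ be the columns of $L$. With $y,\sigma$ ranging over $\mathbb R^m$, define
$$
\begin{aligned}
\mathcal S_p&=\langle F\mid \Gamma_k(y),\ r_k\ge p\rangle,\qquad p\ge3,\\
\mathcal S_2&=\mathcal S_3+\langle F\mid Q(y,\sigma)\rangle,\\
\mathcal S=\mathcal S_1&=\mathcal S_2+\langle F\mid \partial_iL_j(y)-\partial_jL_i(y),\ 1\le i,j\le m\rangle .
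\end{aligned}\tag{7}
$$
Let $\Pi_p$ be the orthogonal projection onto $\mathcal W_p=\mathcal S_p\cap\mathcal S_{p+1}^\perp$. The finite sum $\sum_p\Pi_p$ is the orthogonal projection onto $\mathcal S$.

Choose a matrix $R$ with orthonormal rows and kernel $\mathcal S$, and put $\bar F=RFR^\top$. Then $RF=\bar FR$. By (7), the rows of $RL$ are closed one-forms, so $RL=\nabla\psi$ with $\psi(0)=0$. The function $\chi(x)=R\zeta-\psi(y)$ obeys the *reduced system*
$$\dot\chi=\bar F\chi+\phi(y),\qquad \phi(y)=REy+\bar F\psi(y).\tag{8}$$
Since $L$ is bounded, $\phi$ is globally Lipschitz.

Regard $y$ as the input of (8), and let $\bar J(\chi)$ be the infimum of $\|y\|^2$ over all $y\in L^2(0,\infty)$ that drive $\chi$ to zero asymptotically. Any such $y$ satisfies $\chi(0)=-\int_0^\infty e^{-\bar Ft}\phi(y)\,dt$. Hence, for some $c>0$,
$$\bar J(\chi)\ge c|\chi|^2.\tag{9}$$
If $\mathcal S=\mathbb R^d$, the reduced system is void and $\bar J=0$.

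**Lemma 2.** If $r_1\ge2$, then $\mathcal S=\mathcal S_2=\langle F\mid\operatorname{Im}\Gamma(y),\ y\in\mathbb R^m\rangle$ and $\psi=0$.

*Proof.* The last subspace contains the values of $L$ and $Q$, and hence contains $\mathcal S$. Conversely, let $w\perp\mathcal S_2$ and $g(y)=\Gamma(y)^\top w$. Then $g_k=0$ for $r_k\ge3$, and
$$\sigma^\top\nabla g(y)\sigma=-w^\top Q(y,\sigma)=0.$$
Thus $(g(y)-g(y'))^\top(y-y')=0$ for all $y,y'$. Taking $y'=0$ gives $g(y)^\top y=0$, and therefore $g(y)^\top y'=-g(y')^\top y$. The right side is bounded in $y'$, so $g(y)=0$. Hence $\operatorname{Im}\Gamma(y)\subset\mathcal S_2$. This proves the equalities and gives $RL=0$. □

The sign condition mentioned in the introduction is the following.

**Assumption 3.** No real eigenvector $w\in\mathcal W_2$ of $H:=\Pi_2F^\top|_{\mathcal W_2}$ satisfies $w^\top Q(y,\sigma)\ge0$ for all $y,\sigma$.

*Remark 2.* The map $H$ is the adjoint of the map induced by $F$ on $\mathcal S_2/\mathcal S_3$, so its eigenvalues are eigenvalues of $F$. Assumption 3 therefore holds if $F$ has no real eigenvalue. It also holds if $Q\equiv0$, in particular if no $r_k$ equals two or if $r_m\le2$. □

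### B. Output Loops

A *loop* is a function $\eta\in C_c^\infty(\mathbb R;\mathbb R^m)$. We use fast loops
$$y(t)=\eta(s),\qquad s=(t-t_0)/\tau,\tag{10}$$
whose output energy is $\tau\|\eta\|^2$. For this output, (3) gives
$$\xi_{k,j}(t)=\tau^{1-j}\xi_{k,j}^\tau(s),\qquad v_k(t)=\tau^{-r_k}v_k^\tau(s),\tag{11}$$
where $(\xi^\tau,v^\tau)$ is computed from $\eta$ by (3), with $M_{k,j}^i$ replaced by $\tau^{j-r_i}M_{k,j}^i$.

By (2), $v^\tau$ is a polynomial in $\tau$. Its value $v^0$ at $\tau=0$ is the input that produces $\eta$ in the *principal system*, namely the chains with only the multiplier entries $M_{k,r_i}^i$ retained. The principal system is invariant under the scaling (11).

Define
$$I_1(\eta)=\int L(\eta)\dot\eta\,ds,\qquad I_2(\eta)=\int Q(\eta,\dot\eta)\,ds,$$
$$I_p(\eta)=\sum_{r_k=p}\int\Gamma_k(\eta)v_k^0\,ds,\qquad p\ge3.\tag{12}$$
Integration by parts shows that (12) also holds for $p=2$. We have $I_p(\eta)\in\mathcal S_p$ for all $p$, where the case $p=1$ follows from $RL=\nabla\psi$. Moreover,
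$$I_p(\eta(\cdot/\tau))=\tau^{1-p}I_p(\eta).\tag{13}$$
Finally, put
$$h(t,\eta)=\sum_p\Pi_pe^{-Ft}I_p(\eta),\qquad D_\tau=\sum_p\tau^{p-1}\Pi_p.$$

An output $y\in C_c^\infty(0,T)$ produces the displacement $\Delta(y)=e^{-FT}\zeta(T)-\zeta(0)$, which does not depend on $\zeta(0)$. Both $\Delta$ and $h(t,\cdot)$ are additive over functions with disjoint supports. For (10), equation (6) yields
$$\Delta(y)=\int e^{-F(t_0+\tau s)}\Big[\tau E\eta+L(\eta)\dot\eta+\tau^{-1}Q(\eta,\dot\eta)+\sum_{r_k\ge3}\tau^{1-r_k}\Gamma_k(\eta)v_k^\tau\Big]ds.$$
A term carrying the displayed factor $\tau^{1-q}$, $q\ge2$, lies in $\mathcal S_q$, so $\Pi_p$ annihilates it when $p<q$. Consequently,
$$D_\tau\Delta(y)=h(t_0,\eta)+O(\tau).\tag{14}$$
This estimate is uniform over loops with supports in a common bounded interval and common bounds on their derivatives.

## IV. Performance Analysis

### A. Steering of the Internal State Along $\mathcal S$

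The analysis rests on two lemmas, whose proofs are given in the Appendix.

**Lemma 3.** Let $w\in\mathbb R^d$ and $p\ge3$. If $w^\top\Gamma_k\not\equiv0$ for some $k$ with $r_k=p$, then $w^\top I_p(\eta)>0$ for some loop $\eta$.

**Lemma 4.** Suppose Assumption 3 holds. For every nonzero $w\in\mathcal S$ there are $t>0$ and a loop $\eta$ with $w^\top h(t,\eta)>0$.

**Proposition 1.** Suppose the conclusion of Lemma 4 holds. There is $T>0$ such that, for every $\bar\Delta\in\mathcal S$ and $\varepsilon>0$, some $y\in C_c^\infty(0,T)$ satisfies
$$\|y\|^2\le\varepsilon,\qquad|\Delta(y)-\bar\Delta|\le\varepsilon.$$
If the loops in Lemma 4 can be chosen with $|\eta|\le\rho$, then $y$ can be chosen with $|y|\le\rho$.

*Proof.* If $\mathcal S=\{0\}$, take $y=0$. Otherwise, the convex cone generated by the vectors $h(t,\eta)$ lies in no closed half-space of $\mathcal S$, and so equals $\mathcal S$. Write each vector of a basis of $\mathcal S$, and its negative, as a nonnegative combination of such vectors. Taking positive and negative parts of coordinates, we obtain finitely many pairs $(t_\nu,\eta_\nu)$, $\nu=1,\dots,N$, and continuous functions $c_\nu\ge0$ such that
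$$\theta=\sum_\nu c_\nu(\theta)\,h(t_\nu,\eta_\nu)\qquad\text{for all }\theta\in\mathcal S.$$
Set $T=1+\max_\nu t_\nu$. Shifting a loop does not change $h$, so we may assume that all $\eta_\nu$ are supported in some interval $(0,\Lambda)$.

We realize the coefficients by repeating the loops. For $c\ge0$, let
$$\eta_\nu^c(s)=\sum_{j\ge0}\min\{1,\max\{0,c-j\}\}\,\eta_\nu(s-j\Lambda).$$
This loop consists of $\lfloor c\rfloor$ copies of $\eta_\nu$ and one shrunken copy. It depends continuously on $c$, together with all its derivatives. By additivity, $h(t_\nu,\eta_\nu^c)-c\,h(t_\nu,\eta_\nu)$ is bounded independently of $c$. Thus, for some $c_0$,
$$\Big|\sum_\nu h\big(t_\nu,\eta_\nu^{c_\nu(\theta)}\big)-\theta\Big|\le c_0\qquad\text{for all }\theta\in\mathcal S.\tag{15}$$

Let $\mathbb B$ be the closed ball in $\mathcal S$ with center zero and radius $|\bar\Delta|+c_0+1$. For $\theta\in\mathbb B$, all loops in (15) are supported in one interval $(0,\Lambda')$. Define
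$$y_{\theta,\tau}(t)=\sum_\nu\eta_\nu^{c_\nu(\theta)}\Big(\frac{t-t_\nu}{\tau}-\nu\Lambda'\Big).$$
For small $\tau\le1$, the summands have disjoint supports in $(0,T)$. By (14) and (15), we then have $|D_\tau\Delta(y_{\theta,\tau})-\theta|\le c_0+1$ on $\mathbb B$. Since $|D_\tau\bar\Delta|\le|\bar\Delta|$, the continuous map
$$\theta\mapsto\theta-D_\tau\Delta(y_{\theta,\tau})+D_\tau\bar\Delta$$
sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point. At that point, the projection of $\Delta(y_{\theta,\tau})$ onto $\mathcal S$ equals $\bar\Delta$.

The functions $y_{\theta,\tau}$ are uniformly bounded and supported on sets of measure $O(\tau)$. Hence $\|y_{\theta,\tau}\|^2=O(\tau)$ and, by (8),
$$R\Delta(y_{\theta,\tau})=\int_0^Te^{-\bar Ft}\phi(y_{\theta,\tau})\,dt=O(\tau).$$
Taking $\tau$ small proves the first claim. The construction never increases the amplitude of a loop, which proves the second. □

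### B. The Infimal Output Energy

**Theorem 1.** Under Assumptions 1 and 2, $J(x)\ge\bar J(\chi(x))$ for all $x$. If Assumption 3 also holds, then
$$J(x)=\bar J(\chi(x))\quad\text{for all }x,$$
and perfect regulation is possible if and only if $\mathcal S=\mathbb R^d$.

*Proof.* Along every admissible trajectory, $\chi$ satisfies (8) and tends to zero. This gives the lower bound.

For the upper bound, let $\bar y\in L^2$ drive (8) from $\chi(x)$ to zero, and fix $\varepsilon>0$. We construct an input in three phases.

*Phase 1.* Choose $T_1>0$ such that $|\chi(T_1)|<\varepsilon$ under $\bar y$. Consider the smooth functions that equal $\mathbf Ce^{\mathbf At}\xi(0)$ near $t=0$ and vanish near $T_1$. They are dense in $L^2(0,T_1)$. By (3), each is the output of a trajectory that starts at $x$ and has $\xi(T_1)=0$. Since $\phi$ is globally Lipschitz, one of them has energy less than $\|\bar y\|^2+\varepsilon$ and gives $|\chi(T_1)|<\varepsilon$. At time $T_1$ we have $\zeta=z$ and $\chi=Rz$.

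*Phase 2.* Apply Proposition 1, with $-\bar\Delta$ the projection of $z(T_1)$ onto $\mathcal S$. At a further cost of at most $\varepsilon$, we obtain
$$\xi(T_1+T)=0,\qquad|z(T_1+T)|\le2|e^{FT}|\,\varepsilon,$$
where $T$ does not depend on $\varepsilon$.

*Phase 3.* The $(z,\xi)$-system with input $v$ does not involve $x_-$. Its linearization is stabilizable by Assumption 1, so a fixed linear feedback makes it locally exponentially stable. For small $\varepsilon$, this feedback completes the motion at a cost $O(\varepsilon^2)$. Then $x_-$ and $u=b^{-1}(v-a)$ also decay exponentially, so the input is admissible.

Letting $\varepsilon\to0$ and taking the infimum over $\bar y$ proves the equality. The last assertion follows from (9), because $\chi(x)=Rx_+$ when $\xi=0$. □

For constant multipliers, $\Gamma=0$ and $\mathcal S=\{0\}$, and Theorem 1 is the classical linear result. To interpret the general case, freeze the multipliers at a point $y^\circ$, and let $P(y^\circ),E(y^\circ)$ solve (4) with $\mathbf B(y^\circ)$ in place of $\mathbf B(0)$. All the frozen linear plants have the same zeros. If $w^*F=\lambda w^*$, then $w^*E(y^\circ)$ is the *output vector* of the zero $\lambda$, that is, its output direction with the scale fixed by $w$.

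**Corollary 1.** Suppose Assumptions 1–3 hold and $r_1\ge2$. (Assumption 3 is automatic if $r_1\ge3$.) Then
$$J(x)=(Rz)^\top X^{-1}Rz,\qquad \bar FX+X\bar F^\top=REE^\top R^\top.$$
Moreover, the following are equivalent:

1. Perfect regulation is possible.
2. No left eigenvector $w$ of $F$ satisfies $w^*\Gamma\equiv0$.
3. For every left eigenvector $w$ of $F$, the map $y^\circ\mapsto w^*E(y^\circ)$ is nonconstant.

*Proof.* By Lemma 2, $\chi=Rz$ and (8) is the controllable linear system $(\bar F,RE)$. Its minimum energy is $\chi^\top X^{-1}\chi$, where $X=\int_0^\infty e^{-\bar Ft}REE^\top R^\top e^{-\bar F^\top t}dt$. Statements 1 and 2 are equivalent by Theorem 1, Lemma 2 and the Hautus test.

Subtracting the two versions of (4), we find that $\pi=w^*(P(y^\circ)-P)$ satisfies $\pi(\mathbf A-\lambda I)=w^*(E(y^\circ)-E)\mathbf C$ and $\pi\mathbf B(y^\circ)=-w^*\Gamma(y^\circ)$. Hence
$$w^*\Gamma(y^\circ)=w^*\big(E(y^\circ)-E\big)\,\mathbf C(\lambda I-\mathbf A)^{-1}\mathbf B(y^\circ).$$
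The matrix $\mathbf C(\lambda I-\mathbf A)^{-1}\mathbf B(y^\circ)$ is triangular with diagonal entries $\lambda^{-r_k}$, so statements 2 and 3 are equivalent. □

The next result does not use Assumption 3.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $r_1=2<r_2$. Perfect regulation is impossible if and only if $F$ has a left eigenvector $w$ such that $w^*\Gamma_k\equiv0$ for all $k\ge2$ and either

- (a) $w^*\Gamma_1\equiv0$, or
- (b) $w$ is real and $w^\top\Gamma_1$ is a monotone function of $y_1$ alone.

*Proof.* Suppose no such $w$ exists. Lemma 2 and the Hautus test give $\mathcal S_2=\mathbb R^d$. Thus $\mathcal W_2=\mathcal S_3^\perp$, which is $F^\top$-invariant. A vector $w$ violating Assumption 3 would then be a real left eigenvector of $F$ with $w^\top\Gamma_k\equiv0$ for $k\ge2$. For $\gamma=w^\top\Gamma_1$ we would have $-\sigma_1\nabla\gamma(y)\sigma\ge0$ for all $y,\sigma$. This forces $\partial_j\gamma=0$ for $j\ge2$ and $\partial_1\gamma\le0$, which is case (b). Hence Assumption 3 holds, and Theorem 1 gives $J\equiv0$.

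Conversely, in case (a) we have $\mathcal S\ne\mathbb R^d$, and the lower bound of Theorem 1 applies. In case (b), choose the sign of $w$ so that $\gamma'\le0$, and let $\lambda>0$ be its eigenvalue. Put $\Phi(y_1)=\int_0^{y_1}\gamma$ and $\beta=w^\top\zeta-\lambda\Phi(y_1)$. By (6) and the boundedness of $\gamma$,
$$\dot\beta=\lambda\beta+\lambda^2\Phi(y_1)+w^\top Ey-\gamma'(y_1)\dot y_1^2\ \ge\ \lambda\beta-c|y|$$
for some $c>0$. Along an admissible trajectory $\beta\to0$, so $\beta(0)\le c\|y\|/\sqrt{2\lambda}$. Thus $J>0$ on the nonempty set where $\beta>0$. □

By Remark 2, Theorems 1 and 2 decide perfect regulation for every pair $(r_1,r_2)$ when $m=2$.

The loops used so far are short, but may be large. The following condition allows them to be small as well.

**Corollary 2.** Suppose Assumptions 1 and 2 hold and $r_1<r_m$. Let $p=\max\{r_i:r_i<r_m\}$, and suppose that $\big(F,\frac{\partial\Gamma_k}{\partial y_m}(0)\big)$ is controllable for some $k$ with $r_k=p$. Then $J\equiv0$. Moreover, for every initial state with $\xi(0)=0$ and every $\rho>0$, some admissible input gives $\|y\|\le\rho$ and $\sup_t|y(t)|\le\rho$.

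*Proof.* Since $\Gamma_i\equiv0$ for $r_i>p$, we have $\mathcal S_{p+1}=\{0\}$, and formula (12) is valid even if $p=1$. Take a loop with $\eta_m=\varphi_1$, $\eta_k=\varepsilon\varphi_2$ and all other components zero, where $\varphi_1\not\equiv0$ and $|\varphi_1|\le\rho/2$. By (2) and (3), $v_k^0=\varepsilon\varphi_2^{(p)}$, and $v_i^0=0$ for all other $i$ with $r_i\le p$. Hence
$$I_p(\eta)=\varepsilon\int\Gamma_k(0,\dots,0,\varphi_1)\,\varphi_2^{(p)}\,ds+O(\varepsilon^2).$$

Given a nonzero $w\in\mathbb R^d$, controllability provides $t>0$ with $w^\top e^{-Ft}\frac{\partial\Gamma_k}{\partial y_m}(0)\ne0$. The function $w^\top e^{-Ft}\Gamma_k(0,\dots,0,\varphi_1(s))$ is then compactly supported and not identically zero, so its $p$th derivative is not identically zero. A suitable $\varphi_2$ and a small $\varepsilon>0$ therefore give $w^\top e^{-Ft}I_p(\eta)>0$ with $|\eta|\le\rho$.

It follows that $\mathcal S_p=\mathbb R^d$ and $h(t,\eta)=e^{-Ft}I_p(\eta)$. Thus the conclusion of Lemma 4 holds with loops bounded by $\rho$. The proof of Theorem 1 uses Assumption 3 only through that conclusion, so $J\equiv0$. If $\xi(0)=0$, omit Phase 1. The output is then bounded by $\rho$ in Phase 2 and is arbitrarily small in Phase 3. □

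*Remark 3.* An arbitrarily small nonlinearity can remove the linear bound. Let the multipliers be constant, $r_1<r_m$, and $(F,G_{m,r_m})$ controllable. Add $\mu\sin y_m$ to $M^k_{m,r_m-1}$, where $r_k=p$. This changes neither the linearization nor the zero dynamics. However, now $\Gamma_k=-\mu G_{m,r_m}\sin y_m$, so Corollary 2 applies for every $\mu\ne0$. □

*Remark 4.* The lower bounds hold for every controller that produces admissible inputs. The upper bounds use the model and the state, and the inputs and internal transients may grow without bound as the infimum is approached. No claim is made about robust output feedback. □

## V. An Illustrative Example

Take the chains of the example in [10], with a general bounded multiplier $\delta$, and attach an unstable internal state:
$$
\begin{gathered}
\dot x_0=x_0+\xi_{23},\qquad \dot\xi_{11}=\xi_{12},\qquad\dot\xi_{12}=v_1,\\
\dot\xi_{21}=\xi_{22},\qquad\dot\xi_{22}=\xi_{23}+\delta(y)v_1,\qquad\dot\xi_{23}=v_2 .
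\end{gathered}
$$
The linearization is controllable and has a zero at $1$. With $\delta_0=\delta(0)$, Lemma 1 gives
$$z=x_0-\xi_{21}-\xi_{22}+\delta_0(\xi_{11}+\xi_{12}),\qquad \dot z=z-\delta_0y_1+y_2-(\delta(y)-\delta_0)v_1 .$$
For constant $\delta$, we recover $J=2z^2/(1+\delta_0^2)$. In general, Theorem 2 shows that perfect regulation is possible exactly when $\delta$ is not a monotone function of $y_1$ alone. It is possible for the multiplier $\cos y_1$ used in [10]. It is impossible for $\tanh y_1$, although $\mathcal S=\mathbb R$ in that case. Hence Assumption 3 cannot be omitted from Theorem 1.

For $\delta=\sin y_2$ and $\xi(0)=0$, the maneuver is explicit. Choose $\varphi\in C_c^\infty(0,1)$ with $\int e^{-t}\varphi^2dt=2$, and set
$$y_2=\kappa^{-1}\varphi(t)\sin\kappa t,\qquad y_1=-z(0)\,y_2 .$$
As $\kappa\to\infty$,
$$e^{-1}z(1)=z(0)+\int_0^1e^{-t}\big(y_2+z(0)\,\ddot y_2\sin y_2\big)dt=O(\kappa^{-1}).$$
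Completing the motion by local feedback gives $\sup_t|y|=O(\kappa^{-1})$ and $\|y\|^2=O(\kappa^{-2})$.

*Remark 5.* Assumption 2 cannot be omitted either. Lengthen the chains to $(r_1,r_2)=(3,4)$, with $\dot x_0=x_0+\xi_{24}$ and $M_2^1=\mathrm{col}(0,0,\delta(y),0)$. If $\delta(0)=0$, then $z=x_0-\xi_{21}-\xi_{22}-\xi_{23}$ obeys $\dot z=z+y_2-\delta(y)v_1$. For $\delta=\tanh y_1$, Corollary 1 now gives perfect regulation. For the unbounded multiplier $\delta=y_1$, the function
$$\beta=z+\xi_{11}\xi_{13}-\tfrac12\xi_{12}^2+\xi_{11}\xi_{12}+\tfrac12\xi_{11}^2$$
satisfies $\dot\beta=\beta+y_2-\frac12y_1^2+\frac32\xi_{12}^2$. Every admissible trajectory thus has $\beta(0)\le\int_0^\infty e^{-t}(|y_2|+\frac12y_1^2)\,dt$, so $J>0$ wherever $\beta>0$. □

## VI. Conclusions

For invertible MIMO systems with bounded output-dependent multipliers, linear hyperbolic internal dynamics and a stabilizable linearization, we determined the infimal output energy under Assumption 3. Only the unstable dynamics modulo the subspace (7) limits performance. For two outputs, perfect regulation was characterized without Assumption 3.

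When Assumption 3 fails, we have not computed the value of $J$. If, in addition, $\mathcal S=\mathbb R^d$ and at least two chains have length at most two, our results do not decide whether $J\equiv0$. This situation requires a real unstable zero and at least three outputs.

## Appendix

### A. Proof of Lemma 3

We work with the principal system, whose solutions exist globally by Assumption 2. Put $\gamma_i=w^\top\Gamma_i$. When $r_i=p$, call the input $v_i$ and the state $\xi_{i,p}$ *critical*; they satisfy $\dot\xi_{i,p}=v_i$. We need a trajectory from $\xi=0$ to $\xi=0$, with smooth compactly supported input, along which
$$\sum_{r_i=p}\int\gamma_i(y)v_i\,ds>0.\tag{16}$$
Its output is then the required loop.

*Step 1: Connections to the origin.* Let $\bar\xi$ be a state whose critical components vanish. We show that it can be joined to the origin, in either direction, with critical inputs of arbitrarily small $L^1$ norm.

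To steer any $\xi^a$ to any $\xi^b$ on $[0,1]$, use only $v_l$ on the interval $((l-1)/m,\,l/m)$. There the $l$th chain is a controllable linear system. We can bring it to $e^{-A_{r_l}(1-l/m)}\xi_l^b$ by a $C_c^\infty$ input that depends linearly on its endpoints. Later inputs do not enter this chain, so $\xi(1)=\xi^b$. Since the multipliers are bounded, induction on $l$ gives
$$\sup|v_l|\le c\sum_{i\le l}\big(|\xi_i^a|+|\xi_i^b|\big),$$
with $c$ independent of the endpoints.

Now apply the scaling (11) with $\tau=\Theta\ge1$. It gives connections between $\bar\xi$ and $0$, of duration $\Theta$, such that
$$\int|v_l|\,ds\le c\sum_{i\le l}\sum_{j\le r_i}\Theta^{\,j-r_l}|\bar\xi_{i,j}|.$$
If $r_l=p$, every nonzero term has $j<p$, so the right side is $O(1/\Theta)$.

*Step 2: An arc with positive integral.* Since $\gamma_k(0)=0$ and $\gamma_k\not\equiv0$, there are $y^\circ,\sigma$ with $\nabla\gamma_k(y^\circ)\sigma\ne0$. For $r_i=1$, choose $v_i\in C_c^\infty(-1,1)$ with $v_i(0)=\sigma_i$, and set all other inputs to zero. At $s=0$, prescribe $\xi_{i,1}=y_i^\circ$, prescribe $\xi_{i,2}=\omega_i(y^\circ)\sigma$ for $r_i\ge2$, and set the remaining states to zero.

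The resulting trajectory on $[-1,1]$ has $y(0)=y^\circ$ and $\dot y(0)=\sigma$. Because $p\ge3$, its critical states vanish identically. The function $\gamma_k(y(s))$ is nonconstant, so some $\varphi\in C_c^\infty(-1,1)$ satisfies $\int\gamma_k(y)\dot\varphi\,ds=1$.

Keep the state at $s=-1$ and replace $v_k=0$ by $v_k=\varepsilon\dot\varphi$. The critical states still vanish at both ends. By continuous dependence, the sum in (16) over this arc is $\varepsilon(1+o(1))$. Fix $\varepsilon>0$ for which it is positive.

*Step 3: Closing the arc.* Join the origin to the start of the arc, and the end of the arc to the origin, as in Step 1. The $\gamma_i$ are bounded, so these connections contribute $O(1/\Theta)$ to (16). All inputs vanish near the junctions, so the concatenation is smooth. Taking $\Theta$ large proves (16). □

### B. Proof of Lemma 4

Let $p$ be the largest index with $w_p:=\Pi_pw\ne0$, and put $w(t)=e^{-F^\top t}w_p$. By (13),
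$$w^\top h\big(t,\eta(\cdot/\tau)\big)=\tau^{1-p}\big(w(t)^\top I_p(\eta)+O(\tau)\big).$$
It therefore suffices to find $t>0$ and $\eta$ with $w(t)^\top I_p(\eta)>0$. Since $w_p$ is a nonzero element of $\mathcal W_p$, there is $t>0$ such that $w(t)$ is not orthogonal to all the generators added in (7) in passing from $\mathcal S_{p+1}$ to $\mathcal S_p$.

*Case $p\ge3$.* Apply Lemma 3 to $w(t)$.

*Case $p=1$.* The one-form $w(t)^\top L(y)\,dy$ is not closed, so it has a nonzero integral over some closed polygon through the origin. Orient the polygon to make the integral positive, and parametrize it with all derivatives vanishing at the vertices.

*Case $p=2$.* Consider the closed convex cone
$$\mathcal K=\{\ell\in\mathcal W_2:\ \ell^\top e^{-Ft}Q(y,\sigma)\le0\ \text{ for all }t\ge0,\ y,\ \sigma\}.$$
If $\pm\ell\in\mathcal K$, then $\ell\perp\mathcal S_2$, so $\ell=0$. Thus $\mathcal K$ contains no line.

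For $\ell\in\mathcal W_2$ and $q\in\mathcal S_2$, the invariance of $\mathcal S_2$ and $\mathcal S_3$ gives $\ell^\top e^{-Ft}q=(e^{-Ht}\ell)^\top q$. Hence $\mathcal K$ is invariant under $e^{-Ht}$ for $t\ge0$, and so under $H^{-1}=\int_0^\infty e^{-Ht}dt$. If $\mathcal K\ne\{0\}$, Brouwer's theorem on a compact convex cross-section of $\mathcal K$ gives an eigenvector of $H^{-1}$ in $\mathcal K$. Its negative violates Assumption 3.

Therefore $w_p\notin\mathcal K$, and $w(t)^\top Q(y^\circ,\sigma)>0$ for some $y^\circ,\sigma$ and some $t$, which we may take positive by continuity. Choose a loop $\eta_0$ equal to $y^\circ$ on $[0,1]$ and a nonzero $\varphi\in C_c^\infty(0,1)$. For
$$\eta(s)=\eta_0(s)+\kappa^{-1}\varphi(s)\sin(\kappa^2s)\,\sigma,$$
we obtain, as $\kappa\to\infty$,
$$w(t)^\top I_2(\eta)=\kappa^2\Big(\tfrac12\,w(t)^\top Q(y^\circ,\sigma)\int\varphi^2ds+o(1)\Big).$$
This is positive for large $\kappa$. □
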